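# Sharp determinant bounds for the Hadamard product and the Fan product of matrices, and limits to the eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsingular $M$-matrices $A$ and $B$, a lower bound on $\det(A\star B)$ is given in terms of the diagonals, the minimum eigenvalues and the largest off-diagonal modulus in each row. Its cases of equality are determined. It strengthens every bound $L^n$ with $0<L\le\tau(A\star B)$, which is the form used by Guo, Li and Leng. If the data are the same in all rows and a certain ratio $r$ is an integer, it is attained in infinitely many orders. For nonnegative matrices, an upper bound on $\det(A\circ B)$, sharp in the same sense, is given under diagonal dominance by a factor of two.

For arbitrary data, we show that no polynomial-time lower bound on $\tau(A\star B)$ or $\det(A\star B)$ is always within a factor $2^{n^K}$ of the best possible one, for any fixed $K$, unless $\mathrm P=\mathrm{NP}$. Unconditionally, every lower bound on $\tau(A\star B)$ that is a minimum over sets of at most $n-3$ rows loses an unbounded factor.

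## 1. Introduction

Let $N=\{1,\dots,n\}$. The spectral radius of $A$ is written $\rho(A)$, the diagonal matrix with diagonal $v$ is $D_v$, and the all-ones matrix of order $k$ is $J_k$. A *$Z$-matrix* is a real square matrix with nonpositive off-diagonal entries. It is a *nonsingular $M$-matrix* if it has a nonnegative inverse, and its minimum eigenvalue is then $\tau(A)=1/\rho(A^{-1})$ (see [2]).

The *Hadamard product* is $A\circ B=(a_{ij}b_{ij})$. The *Fan product* $A\star B$ has diagonal entries $a_{ii}b_{ii}$ and off-diagonal entries $-a_{ij}b_{ij}$.

For a matrix $C$, let $C'$ have zero diagonal and off-diagonal entries $|c_{ij}|$. The *classes* of $C$ are the strong components of its digraph. They index the diagonal blocks of its Frobenius normal form. We call $R\ge0$ a *radius vector* of $C$ if each class $S$ carries a positive vector $u$ with
$$\sum_{j\in S\setminus\{i\}}|c_{ij}|u_j\le R_iu_i\qquad(i\in S).\tag{1.1}$$
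The row sums of $C'$ are one example.

For a pair $A,B$ we put
$$s_i=\max_{j\ne i}|a_{ij}|,\qquad t_i=\max_{j\ne i}|b_{ij}|,\qquad c_i=a_{ii}b_{ii},\qquad \sigma_i=s_it_i .$$
We set $\alpha_i=\rho(A)-a_{ii}$ for nonnegative matrices and $\alpha_i=a_{ii}-\tau(A)$ for $M$-matrices, and define $\beta_i$ likewise from $B$. To state earlier bounds, we use
$$M^{\pm}_{ij}(w)=\tfrac12\Big\{c_i+c_j\pm\big[(c_i-c_j)^2+4w\big]^{1/2}\Big\}.$$

The *data* of the pair are its two spectral radii (or minimum eigenvalues) and the $n$ quadruples $(a_{ii},b_{ii},s_i,t_i)$. These are the quantities used in Sections 2 and 3 of Guo, Li and Leng [1]. The data are *uniform* if every quadruple equals the same positive $(a,b,s,t)$. In that case $\alpha_i=\alpha=\rho(A')\ge s$ and $\beta_i=\beta\ge t$, and we put
$$r=\min\{\alpha/s,\ \beta/t\}\ge1.\tag{1.2}$$

We study how far the bounds of [1] can be improved with these data. Sections 2 and 3 replace its two determinant corollaries. For uniform data with integer $r$ the new bounds are attained in infinitely many orders, provided $rst\le ab/2$ in the Hadamard case. Section 4 gives limits to any improvement of its bounds for the Fan product with general data. Section 5 treats several factors.

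## 2. An upper bound for the determinant of the Hadamard product of two nonnegative matrices

The classical estimate $\rho(A\circ B)\le\rho(A)\rho(B)$ [2] was refined by Fang [3], and then by Liu and Chen [4], who obtained
$$\rho(A\circ B)\le\max_{i\ne j}M^+_{ij}(\alpha_i\beta_i\alpha_j\beta_j).$$
Guo, Li and Leng [1, Corollary 2.1] used the row maxima and gave
$$|\det(A\circ B)|\le\rho(A\circ B)^n\le\Big(\max_{i\ne j}M^+_{ij}(t_is_j\alpha_i\beta_j)\Big)^n.\tag{2.1}$$

For a real matrix $C$ with unit diagonal whose off-diagonal absolute row sums are at most $z<1$, Ostrowski [6] proved
$$(1-z^2)^{\lfloor n/2\rfloor}\le\det C\le(1+z^2)^{\lfloor n/2\rfloor}.\tag{2.2}$$
Later estimates are due to Brent, Osborn and Smith [7] and to Rump [9]. For nonnegative matrices we shall obtain a bound of third order in $z$. Three lemmas are needed. The first collects scalings that are standard in this subject [1, 3, 4].

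**Lemma 2.1.**

(a) *If $A\ge0$ and $U\ge\rho(A)$, then $(U-a_{ii})$ is a radius vector of $A$. If $A$ is a nonsingular $M$-matrix and $L\le\tau(A)$, then so is $(a_{ii}-L)$.*

(b) *Each of $(\alpha_i\beta_i)$, $(\alpha_it_i)$ and $(s_i\beta_i)$ is a radius vector of $A\circ B$ for nonnegative factors, and of $A\star B$ for nonsingular $M$-matrix factors.*

**Proof.** For (a), take a Perron vector of each diagonal block. For (b), a class of the product lies inside a class of $A$ and inside a class of $B$. Let $u$ and $v$ be the restrictions of the vectors supplied by (a). Then (1.1) holds with $u\circ v$, $u$ and $v$, respectively. $\square$

**Lemma 2.2.** *For $0<z\le\frac12$ there are $\mu_2,\mu_4\ge0$ such that every complex $\zeta$ with $|\zeta|\le1$ satisfies*
$$\log|1+z\zeta|\le z\operatorname{Re}\zeta-\mu_2\operatorname{Re}\zeta^2-\mu_4\operatorname{Re}\zeta^4+\tfrac13\log(1+z^3)\,|\zeta|^2.\tag{2.3}$$

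**Proof.** We may write $\zeta=he^{\mathrm i\varphi}$ with $0<h\le1$. Put $\omega=1-\cos3\varphi$ and $g_k=(-1)^{k+1}z^k/k$. Then
$$\log|1+z\zeta|=\sum_{k\ge1}g_kh^k\cos k\varphi,\qquad \tfrac13\log(1+z^3)=\sum_{3\mid k}g_k .$$

If $3\mid k$, let $E_k(h)=h^{k-2}\cos k\varphi-1$. If $k\ge5$ and $3\nmid k$, let $j=j(k)$ be the integer with $|3j+1|=k$, so that $2\le|j|\le(k+1)/3$, and let
$$E_k(h)=h^{k-2}\cos k\varphi-\tfrac{1-j}2\cos2\varphi-\tfrac{1+j}2h^2\cos4\varphi .$$
Summing over the latter $k$, define $P=\sum g_k\frac{1-j}2$ and $Q=\sum g_k\frac{1+j}2$.

The indices $k=5,7,8$ contribute $\frac3{10}z^5-\frac1{14}z^7-\frac14z^8>0$ to $P$ and $-\frac1{10}z^5+\frac3{14}z^7+\frac18z^8<0$ to $Q$. Therefore
$$|P|+|Q|\le\tfrac25z^5-\tfrac27z^7-\tfrac38z^8+\sum_{k\ge10}\tfrac{k+1}{3k}z^k\le\tfrac25z^5.\tag{2.4}$$
In particular, $\mu_2=z^2/2-P$ and $\mu_4=z^4/4-Q$ are nonnegative.

With this choice, the left side of (2.3) minus the right side equals
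$$h^2\Big(g_3E_3(h)+g_9E_9(h)+E(h)\Big),\qquad\text{where } E=\sum_{k\ge5,\ k\ne9}g_kE_k .$$
Here $g_9E_9(h)\le0$ and $-g_3E_3(h)=\frac{z^3}3(1-h+h\omega)$. It is thus enough to prove
$$E(1)\le\tfrac{z^3}3\,\omega,\qquad E(h)-hE(1)\le\tfrac{z^3}3(1-h).\tag{2.5}$$

The sequence $f(l)=\cos((3l+1)\varphi)$ has second difference $-2\omega f(l)$. Hence both sequences
$$\omega(l^2-1)\pm\Big[f(l)-\tfrac{1-l}2f(-1)-\tfrac{1+l}2f(1)\Big]$$
are convex. They vanish at $l=\pm1$, so they are nonnegative for $|l|\ge1$. This gives $|E_k(1)|\le(j^2-1)\omega$ when $3\nmid k$. When $3\mid k$, we have $|E_k(1)|\le(k/3)^2\omega$. Consequently
$$
\begin{aligned}
E(1)&\le z^3\omega\Big(\tfrac35z^2+\tfrac23z^3+\tfrac37z^4+z^5+\sum_{k\ge10}\tfrac{k+2}9z^{k-3}\Big)\\
&\le z^3\omega\Big(\tfrac3{20}+\tfrac1{12}+\tfrac3{112}+\tfrac1{32}+\tfrac{13}{576}\Big)\le0.314\,z^3\omega .
\end{aligned}
$$

Next,
$$E(h)-hE(1)=\sum_{k\ge5,\,k\ne9}g_k(h^{k-2}-h)\cos k\varphi-(1-h)\Big(P\cos2\varphi-hQ\cos4\varphi+\sum_{3\mid k,\ k\ne3,9}g_k\Big).$$
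By (2.4) and the inequality $|h^{k-2}-h|\le(k-3)(1-h)$, this is at most
$$
\begin{aligned}
&z^3(1-h)\Big(\tfrac45z^2+\tfrac23z^3+\tfrac27z^4+\tfrac14z^5+\tfrac43\sum_{k\ge10}z^{k-3}\Big)\\
&\qquad\le z^3(1-h)\Big(\tfrac15+\tfrac1{12}+\tfrac1{56}+\tfrac1{128}+\tfrac1{48}\Big)\le0.33\,z^3(1-h).
\end{aligned}
$$
Both parts of (2.5) follow. $\square$

**Lemma 2.3.** *Let $G$ be a $(0,1)$-matrix with zero diagonal and all row sums $d\ge1$, and let $\xi,\eta\ge d$. For every large $\ell$ there are nonnegative matrices $X,Y$, with zero diagonal and largest entry $1$ in each row, such that*
$$\rho(X)=\xi,\qquad\rho(Y)=\eta,\qquad X\circ Y=I_\ell\otimes G.$$

**Proof.** Use the block partition of $I_\ell\otimes G$. Let $F_1$ have all-ones blocks in the off-diagonal positions with both block indices at most $\ell/2$, and zeros elsewhere. Define $F_2$ in the same way for block indices greater than $\ell/2$.

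Both $\rho(F_1)$ and $\rho(F_2)$ tend to infinity with $\ell$, while $\rho(I_\ell\otimes G)=d$. By continuity we can take $X=I_\ell\otimes G+y_1F_1$ and $Y=I_\ell\otimes G+y_2F_2$ with suitable $y_1,y_2\in[0,1]$. $\square$

**Theorem 2.1.** *Let $A,B\ge0$, and let $R$ be a radius vector of $C=A\circ B$. Then*
$$|\det C|\le\min\Big\{\prod_i(c_i^2+\sigma_iR_i)^{1/2},\ \prod_i(c_i^2+R_i^2)^{1/2}\Big\}.\tag{2.6}$$
*If moreover $c_i>0$ and $R_i\le zc_i$ for all $i$, where $0<z\le\frac12$, then*
$$|\det C|\le(1+z^3)^{\nu/(3z^2)}\prod_ic_i,\qquad\text{where }\nu=\sum_i\frac{\sigma_iR_i}{c_i^2}.\tag{2.7}$$

**Proof.** **Case 1.** Suppose that $C$ has one class, and take $u$ from (1.1). The matrix $\widetilde C=(c_{ij}\sqrt{u_j/u_i})$ is similar to $C$, and
$$\sum_{j\ne i}\tilde c_{ij}^{\,2}\le\sigma_i\sum_{j\ne i}c_{ij}u_j/u_i\le\sigma_iR_i.\tag{2.8}$$
Hadamard's determinant inequality, applied to $\widetilde C$ and to $D_u^{-1}CD_u$, gives (2.6).

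For (2.7), let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D_c^{-1}\widetilde C'$. By (1.1), $|\lambda_l|\le z$. By Schur's inequality and (2.8), $\sum|\lambda_l|^2\le\nu$. The matrix is nonnegative with zero diagonal, so
$$\sum\lambda_l=0,\qquad\sum\lambda_l^2\ge0,\qquad\sum\lambda_l^4\ge0 .$$
Summing (2.3) over $\zeta=\lambda_l/z$ proves (2.7).

**Case 2.** If $C$ has several classes, apply Case 1 to each diagonal block and multiply. $\square$

**Theorem 2.2.** *Fix uniform data with $z=rst/(ab)\le\frac12$. Every nonnegative pair with these data satisfies*
$$|\det(A\circ B)|\le(ab)^n(1+z^3)^{n/(3r)}.\tag{2.9}$$
*If $r$ is an integer, some pair with exactly these data attains equality for every large $n$ divisible by $3r$.*

**Proof.** By Lemma 2.1 we may take $R_i=\min\{\alpha t,s\beta\}=rst$ in (2.7). This gives (2.9).

Let $\Pi$ be a cyclic permutation matrix of order $3$. Apply Lemma 2.3 with $G=\Pi\otimes J_r$, $\xi=\alpha/s$ and $\eta=\beta/t$, and put $A=aI+sX$, $B=bI+tY$. The nonzero eigenvalues of $G$ are $r$ times the three cube roots of unity. Hence each block of $A\circ B$ has determinant $(ab)^{3r}(1+z^3)$. $\square$

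**Remark 2.1.** Let $U$ be any upper bound for $\rho(A\circ B)$. With $R_i=U-c_i$, the second product in (2.6) is at most $U^n$. Thus Theorem 2.1 is never weaker than (2.1).

Some restriction on $z$ is needed in (2.9). For $r=2$, $ab=1$ and $st=2$, its right side is $65^{n/6}$, whereas Lemma 2.3 with $G=\Pi$ gives the determinant $81^{n/6}$. We do not claim that $\frac12$ is the largest admissible value. Directed triangles also occur as extremal examples for $(0,1)$-matrices with two ones per row [8, Proposition 5].

**Example 2.1.** Let $A=B=3I_6+\Pi\otimes J_2$. The bound (2.1) is $11^6=1771561$. With $R_i=2$, (2.6) gives $571787$. The bound (2.9) is $537273$, which equals $\det(A\circ B)$.

## 3. A lower bound for the determinant of the Fan product of two $M$-matrices

For nonsingular $M$-matrices, Ando [10] proved
$$\det(A\star B)\ge\det A\prod_ib_{ii}+\det B\prod_ia_{ii}-\det A\det B,\tag{3.1}$$
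and Fu and Liu [11] generalized this inequality. It requires the determinants of the factors. Guo, Li and Leng [1, Theorem 3.1 and Corollary 3.1] instead combined $\det(A\star B)\ge\tau(A\star B)^n$ with
$$\tau(A\star B)\ge\min_{i\ne j}M^-_{ij}(t_is_j\alpha_i\beta_j).\tag{3.2}$$

For a single real matrix with unit diagonal and off-diagonal moduli at most $\varepsilon<1/(n-1)$, there is also the sharp bound
$$\det C\ge(1-(n-1)\varepsilon)(1+\varepsilon)^{n-1}\tag{3.3}$$
of [7]. As in that paper, we expand the logarithm of the determinant in traces. The following lemma controls every trace.

**Lemma 3.1.** *Let $0\le x_{ij}\le\theta_i$ for all $i,j$, and suppose that $Xu\le u$ for some $u>0$. Then for every vector $z\ge0$ and every $k\ge1$,*
$$\operatorname{tr}(D_zX)^k\le\sum_i\theta_iz_i^k.\tag{3.4}$$

**Proof.** The matrix with entries $p_{ij}=x_{ij}u_j/u_i$ has row sums at most $1$. For $\gamma=(i_1,\dots,i_k)\in N^k$, with subscripts read modulo $k$, put
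$$x(\gamma)=\prod_lx_{i_li_{l+1}}=\prod_lp_{i_li_{l+1}},\qquad V_l(\gamma)=\theta_{i_l}z_{i_l}^k\prod_{m=l}^{l+k-2}p_{i_mi_{m+1}} .$$
Each step of $\gamma$ occurs in exactly $k-1$ of the $V_l$. Therefore
$$\prod_lV_l(\gamma)=\Big(\prod_l\theta_{i_l}\Big)\Big(\prod_lz_{i_l}\Big)^kx(\gamma)^{k-1}.$$
Since $x(\gamma)\le\prod_l\theta_{i_l}$, we get
$$x(\gamma)\prod_lz_{i_l}\le\Big(\prod_lV_l(\gamma)\Big)^{1/k}\le\frac1k\sum_lV_l(\gamma).\tag{3.5}$$
Now sum over $\gamma$. The left side gives the trace. For each $l$, the bound on the row sums of $(p_{ij})$ gives $\sum_\gamma V_l(\gamma)\le\sum_i\theta_iz_i^k$. $\square$

For $k\ge2$, (3.4) can also be derived, after a diagonal scaling, from the eigenvalue estimate for Hille–Tamarkin matrices in [13]. The direct proof will identify the cases of equality.

For $0\le R<c$ and $\sigma\ge0$, define
$$\Phi(c,R,\sigma)=(c-R)^{\frac{\sigma}{R+\sigma}}(c+\sigma)^{\frac R{R+\sigma}},\qquad\Phi(c,0,0)=c.$$

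**Theorem 3.1.** *Let $C=A\star B$ for nonsingular $M$-matrices $A,B$. More generally, let $C$ be any $Z$-matrix with diagonal entries $c_i$, and let $\sigma_i\ge0$ satisfy $|c_{ij}|\le\sigma_i$ for $j\ne i$. If $R$ is a radius vector of $C$ with $R_i<c_i$ for all $i$, then*
$$\det C\ge\prod_{i=1}^n\Phi(c_i,R_i,\sigma_i).\tag{3.6}$$
*Equality holds if and only if every class $S$ either is a singleton $\{i\}$ with $R_i\sigma_i=0$, or satisfies all three of the following conditions:*

1. $c_{ij}=-\sigma_i$ *for all distinct* $i,j\in S$;
2. $\sum_{i\in S}\sigma_i/(R_i+\sigma_i)=1$;
3. $(R_i+\sigma_i)/(c_i+\sigma_i)$ *is constant on* $S$.

**Proof.** **Case 1.** Suppose that $C$ has one class. If some $R_i\sigma_i$ vanishes, then $n=1$ and both sides equal $c_1$. Otherwise put
$$\theta_i=\frac{\sigma_i}{R_i+\sigma_i},\qquad z_i=\frac{R_i+\sigma_i}{c_i+\sigma_i}<1,\qquad X=D_{R+\sigma}^{-1}(C'+D_\sigma).$$
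Then $x_{ij}\le\theta_i$, and (1.1) gives $Xu\le u$. Also $C=D_{c+\sigma}(I-D_zX)$ and $\rho(D_zX)\le\max_i z_i<1$. By Lemma 3.1,
$$\log\det(I-D_zX)=-\sum_{k\ge1}\frac{\operatorname{tr}(D_zX)^k}k\ge\sum_i\theta_i\log(1-z_i).$$
Since $1-z_i=(c_i-R_i)/(c_i+\sigma_i)$, this is (3.6).

Suppose that equality holds. Then both inequalities in (3.5) are equalities for every $k$ and $\gamma$. Given $i\ne j$, let $\gamma=(j,\dots,i)$ be a path in the digraph of $C$. Then $V_1(\gamma)>0$, and so $x(\gamma)>0$. The first equality in (3.5) now gives $x(\gamma)=\prod_l\theta_{i_l}$, and in particular $x_{ij}=\theta_i$. This is condition 1.

It follows that $X$ has rank one and that $\sum\theta_i=\rho(X)\le1$. Equality in (3.4) for $k=2$ reads $(\sum\theta_iz_i)^2=\sum\theta_iz_i^2$. By the Cauchy–Schwarz inequality, this forces conditions 2 and 3. Conversely, the three conditions give equality in (3.4) for every $k$.

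**Case 2.** If $C$ has several classes, apply Case 1 to each diagonal block. All factors are positive, so equality in the product means equality in each block. $\square$

**Theorem 3.2.** *Fix uniform data for two nonsingular $M$-matrices. Put $x=st/(ab)$, $d=\lfloor r\rfloor$ and*
$$\psi(v)=-\frac{\log(1-vx)+v\log(1+x)}{v+1}\qquad(1\le v\le r).$$
*Every pair with these data satisfies*
$$\det(A\star B)\ge(ab)^ne^{-n\psi(r)}.\tag{3.7}$$
*For every large $n$ divisible by $d+1$, some pair with exactly these data has $\det(A\star B)=(ab)^ne^{-n\psi(d)}$. Thus (3.7) is attained when $r$ is an integer. For all $r$,*
$$\psi(d)\le\psi(r)\le(1+2/d)\,\psi(d).\tag{3.8}$$

**Proof.** We have $r^2st\le\alpha\beta<ab$, so $x<1/r^2$. Hence Theorem 3.1 applies with $R_i=rst$ and gives (3.7).

Apply Lemma 2.3 with $G=J_{d+1}-I$, $\xi=\alpha/s$ and $\eta=\beta/t$. The matrices $A=aI-sX$ and $B=bI-tY$ have the prescribed data. Each block of $A\star B$ has determinant $(ab)^{d+1}(1-dx)(1+x)^d$, as required.

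For (3.8) we may assume $r>d$. Differentiation in $x$ shows that
$$\psi(v)=\int_0^x\frac{vy\,dy}{(1-vy)(1+y)}.\tag{3.9}$$
The ratio of the integrands for $v=r$ and $v=d$ is $\frac rd\cdot\frac{1-dy}{1-ry}$. It is at least $1$ and increases with $y$. At $y=1/r^2$ it equals $\frac1d\big(r+\frac{r-d}{r-1}\big)$, which is at most $1+2/d$. $\square$

**Remark 3.1.** The choice $R_i=\alpha_i\beta_i$ is always allowed in (3.6). So is $R_i=c_i-L$ for any $0<L\le\tau(A\star B)$, and then each factor is at least $L$, strictly so if $c_i>L$. Hence (3.6) strengthens the bound $L^n$ whichever eigenvalue estimate is used, even the exact eigenvalue.

The choice $c_i=1$, $\sigma_i=\varepsilon$, $R_i=(n-1)\varepsilon$ gives (3.3) for $Z$-matrices. With $z=rx$, (3.9) becomes
$$\psi(r)=\int_0^z\frac{w\,dw}{(1-w)(r+w)}.$$
For $r=1$ this is the exponent $-\frac12\log(1-z^2)$ in (2.2). In general it is smaller by a factor of at least $(r+1)/2$.

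For symmetric matrices with uniform data, (3.7) also follows from the quadrature bound of Bai and Golub [12]. Theorem 3.1 needs neither symmetry nor uniformity.

**Example 3.1.** Let $A=B=I_\ell\otimes(4I_3-J_3)$ with $\ell$ even. The lower bounds for $\det(A\star B)=700^\ell$ are as follows.

| Bound | Value |
|---|---|
| Guo–Li–Leng, from (3.2) | $343^\ell$ |
| Ando (3.1) | $2\cdot432^\ell-256^\ell$ |
| Ostrowski (2.2) | $77^{3\ell/2}\approx675.7^\ell$ |
| Theorem 3.2 | $700^\ell$ |

## 4. Limits to lower bounds for the minimum eigenvalue of the Fan product

The inequality $\tau(A\star B)\ge\tau(A)\tau(B)$ [2] was improved by Fang [3]. Liu and Chen [4] then proved
$$\tau(A\star B)\ge\min_{i\ne j}M^-_{ij}(\alpha_i\beta_i\alpha_j\beta_j).\tag{4.1}$$
If the row maxima are not given, (4.1) is best possible. To see this, take a minimizing pair $i,j$. Let the only off-diagonal entries of $A$ be $a_{ij}=-\alpha_i$ and $a_{ji}=-\alpha_j$, and form $B$ likewise.

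The bound (3.2) and the bounds of Cheng [5] add the row maxima to the data. We show that no comparable formula is then best possible, even approximately. For a list $\mathcal D$ that occurs as the data of two nonsingular $M$-matrices, put
$$\tau^*(\mathcal D)=\inf\tau(A\star B),\qquad\Delta^*(\mathcal D)=\inf\det(A\star B),$$
where the infima run over all such pairs with data $\mathcal D$.

Take integers $w_1,\dots,w_m,W\ge2$ and $0<\varepsilon\le1$. Put
$$n=m+3,\qquad q_i=w_i\ \ (i\le m),\qquad q_{m+1}=\frac1W,\qquad\delta=\frac1{2n(W+1)}.$$
Define $\mathcal D$ by $\tau(A)=\tau(B)=\varepsilon$ and
$$(a_{ii},b_{ii},s_i,t_i)=\begin{cases}(1+\varepsilon,\ 1+\varepsilon,\ q_i,\ 1/q_i),&i\le m+1,\\[2pt](2\varepsilon,\ \varepsilon+1/\varepsilon,\ \varepsilon,\ 1/\varepsilon),&i=n-1,\ n.\end{cases}\tag{4.2}$$

**Lemma 4.1.** *The list $\mathcal D$ occurs as the data of two nonsingular $M$-matrices. Moreover:*

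(a) *if some subfamily of $w_1,\dots,w_m$ has product $W$, then $\tau^*\le3\varepsilon$ and $\Delta^*\le4^n\varepsilon$;*

(b) *otherwise, $\tau^*\ge\delta$ and $\Delta^*\ge\delta^n$.*

**Proof.** For a map $f:N\to N$ without fixed points, let the only off-diagonal entries of $A$ and $B$ be $a_{i,f(i)}=-s_i$ and $b_{i,f(i)}=-t_i$. First take $f(n)=n-1$ and $f(i)=n$ for $i<n$. In both matrices the block on $\{n-1,n\}$ has minimum eigenvalue $\varepsilon$, and the other blocks equal $1+\varepsilon$. So $\mathcal D$ occurs.

(a) Let $S$ consist of $m+1$ and the indices of the subfamily, so that $\prod_{i\in S}q_i=1$. Change $f$ to a cyclic permutation on $S$. The new blocks of $A$ and $B$ have minimum eigenvalue $\varepsilon$, so the data are unchanged.

The block of $A\star B$ on $S$ is $(1+\varepsilon)^2I$ minus a cyclic permutation matrix. Hence $\tau(A\star B)\le(1+\varepsilon)^2-1\le3\varepsilon$, and
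$$\det(A\star B)=\big[(1+\varepsilon)^{2|S|}-1\big](1+\varepsilon)^{2(m+1-|S|)}\big[(2+2\varepsilon^2)^2-1\big]\le4^n\varepsilon .$$

(b) Let $A,B$ be any pair with data $\mathcal D$. Put $X=D_\alpha^{-1}A'$, $Y=D_\beta^{-1}B'$ and $H=D_c^{-1}(X\circ Y)$. Lemma 2.1 gives $\rho(X),\rho(Y)\le1$. Since $\alpha_i\beta_i=1$, we have $A\star B=D_c(I-H)$. All $c_i$ are at least $1$, and $c_{n-1},c_n\ge2$.

Write $x(\gamma),y(\gamma),h(\gamma)$ for the products of entries along a closed walk $\gamma$. First let $\gamma$ be a simple cycle, with vertex set $S$. Then $x(\gamma),y(\gamma)\le1$.

If $S$ meets $\{n-1,n\}$, then $h(\gamma)\le\frac12$. Otherwise $\prod_{i\in S}q_i=p/W$ for a positive integer $p\ne W$. The row maxima then give $x(\gamma)\le p/W$ and $y(\gamma)\le W/p$, so that $h(\gamma)\le\min\{p/W,W/p\}$. In both cases, Bernoulli's inequality yields
$$h(\gamma)\le\frac W{W+1}\le(1-\delta)^{2n}\le(1-\delta)^{2|S|}.$$

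A closed walk $\gamma$ of length $k$ splits into simple cycles, so $h(\gamma)\le(1-\delta)^{2k}$. Also $h(\gamma)\le x(\gamma)y(\gamma)$. Taking the geometric mean of these bounds gives
$$h(\gamma)\le(1-\delta)^k\sqrt{x(\gamma)y(\gamma)}\le(1-\delta)^k\,\frac{x(\gamma)+y(\gamma)}2 .$$
Summing over $\gamma$, we get $\operatorname{tr}H^k\le n(1-\delta)^k$. Therefore
$$\rho(H)=\limsup_{k\to\infty}(\operatorname{tr}H^k)^{1/k}\le1-\delta .$$
It follows that $\det(A\star B)\ge\det(I-H)\ge\delta^n$. Finally, $0\le(A\star B)^{-1}\le(I-H)^{-1}$ gives $\tau(A\star B)\ge\delta$. $\square$

**Theorem 4.1.**

(a) *Fix a positive integer $K$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for all rational data $\mathcal D$ written in binary, a number $L$ with*
$$2^{-n^K}\tau^*(\mathcal D)\le L\le\tau^*(\mathcal D).$$
*The same holds with $\Delta^*$ in place of $\tau^*$.*

(b) *Fix $n\ge4$. Suppose that a lower bound for $\tau(A\star B)$, valid for all pairs of nonsingular $M$-matrices of order $n$, has the form*
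$$L(\mathcal D)=\min_{T\subseteq N,\ |T|\le n-3}f_T .$$
*Here $f_T$ is an arbitrary function, possibly $+\infty$, of $\tau(A)$, $\tau(B)$ and the quadruples indexed by $T$. Then for every $\eta>0$ there are data with $L(\mathcal D)<\eta\,\tau^*(\mathcal D)$.*

**Proof.** (a) Deciding whether a subfamily of $w_1,\dots,w_m$ has product $W$ is the NP-complete problem Subset Product [14, problem SP14]. Form (4.2) with $\varepsilon=\delta^n4^{-n}2^{-n^K-1}$, which has polynomially many bits.

By Lemma 4.1, either algorithm returns $L\le\frac12\delta^n2^{-n^K}$ if the subfamily exists, and $L\ge\delta^n2^{-n^K}$ if it does not. It would therefore decide Subset Product.

(b) Take $m=n-3$, all $w_i=2$ and $W=2^m$. By Lemma 4.1(a), some $T$ with $|T|\le m$ has $f_T\le3\varepsilon$. This set omits an index $i\le m+1$.

Replace $w_i$ by $3$ if $i\le m$, and replace $W$ by $3$ if $i=m+1$. Only the $i$th quadruple changes, so still $L\le3\varepsilon$. But now no subfamily has product $W$, and Lemma 4.1(b) gives $\tau^*\ge1/(2n(2^m+2))$. Let $\varepsilon\to0$. $\square$

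**Remark 4.1.** For $n\ge5$, part (b) applies to (3.2), to (4.1), and to every other bound of Cassini type built from the data of two rows at a time. Part (a) uses nearly singular factors, and it says nothing about approximation within a fixed additive error.

**Remark 4.2.** The construction also applies to the data of [1, Theorem 2.1]. Take $\rho(A)=\rho(B)=1$, with quadruples $(0,0,q_i,1/q_i)$ for $i\le m+1$ and $(\frac12,0,\frac12,1)$ for the last two rows.

The proof of Lemma 4.1, with $H=A\circ B$, shows that the largest possible $\rho(A\circ B)$ is $1$ in case (a) and at most $1-\delta$ in case (b). Hence it is NP-hard even to decide whether given data permit any improvement of $\rho(A\circ B)\le\rho(A)\rho(B)$.

## 5. An inequality for the Fan product of several $M$-matrices

For an $M$-matrix $A$ and a positive integer $p$, let $A^{(p)}$ be the Fan product of $p$ copies of $A$. Let $A_1,\dots,A_m$ be nonsingular $M$-matrices, and let the positive integers $p_k$ satisfy $\sum_k1/p_k\ge1$. Put
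$$c_i=\prod_kA_k(i,i),\qquad\sigma_i=\prod_k\max_{j\ne i}|A_k(i,j)|,\qquad R_i=\prod_k\big[A_k(i,i)^{p_k}-\tau(A_k^{(p_k)})\big]^{1/p_k}.$$
Theorem 5.1 of [1] states that $\tau(A_1\star\dots\star A_m)\ge\min_i(c_i-R_i)$. Its Hölder argument combines with Theorem 3.1 as follows.

**Theorem 5.1.** *With this notation,*
$$\det(A_1\star\dots\star A_m)\ge\prod_i\Phi(c_i,R_i,\sigma_i).$$
*Equality holds if $\sum_k1/p_k=1$ and $A_k=a_kI-e_k\,I_\ell\otimes(J_{d+1}-I)$, where $a_k>de_k>0$.*

**Proof.** A class $S$ of the product lies inside a class of each $A_k^{(p_k)}$. By Lemma 2.1(a), there are positive vectors $u_k$ on $S$ with
$$\sum_{j\in S\setminus\{i\}}\big(|A_k(i,j)|u_k(j)\big)^{p_k}\le\big[A_k(i,i)^{p_k}-\tau(A_k^{(p_k)})\big]u_k(i)^{p_k}.$$
Hölder's inequality for finite sums remains valid when $\sum_k1/p_k\ge1$. It gives (1.1) for $u=u_1\circ\dots\circ u_m$. Each $\tau(A_k^{(p_k)})$ is positive, so $R_i<c_i$, and Theorem 3.1 applies.

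In the stated example, $A_k(i,i)^{p_k}-\tau(A_k^{(p_k)})=de_k^{p_k}$. Hence $R_i=d\sigma_i$, and the three equality conditions hold on every block. $\square$

**Remark 5.1.** Each factor $\Phi(c_i,R_i,\sigma_i)$ is at least $c_i-R_i$, strictly so when $R_i>0$. Thus Theorem 5.1 strengthens the determinant bound obtained by raising [1, Theorem 5.1] to the $n$th power.

## References

[1] Q.-P. Guo, H.-B. Li, J.-S. Leng, Some new bounds for the Hadamard product and the Fan product of matrices, arXiv:1403.4535.

[2] R. A. Horn, C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[3] M. Z. Fang, Bounds on eigenvalues of the Hadamard product and the Fan product of matrices, Linear Algebra Appl. 425 (2007) 7–15.

[4] Q. B. Liu, G. L. Chen, On two inequalities for the Hadamard product and the Fan product of matrices, Linear Algebra Appl. 431 (2009) 974–984.

[5] G. Cheng, New bounds for the minimum eigenvalue of the Fan product of two $M$-matrices, Czechoslovak Math. J. 64 (2014) 63–68.

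[6] A. M. Ostrowski, Über die Determinanten mit überwiegender Hauptdiagonale, Comment. Math. Helv. 10 (1937) 69–96.

[7] R. P. Brent, J. H. Osborn, W. D. Smith, Note on best possible bounds for determinants of matrices close to the identity matrix, Linear Algebra Appl. 466 (2015) 21–26; see also arXiv:1401.7084.

[8] H. Bruhn, D. Rautenbach, Maximal determinants of combinatorial matrices, arXiv:1711.09935.

[9] S. M. Rump, Estimates of the determinant of a perturbed identity matrix, Linear Algebra Appl. 558 (2018) 101–107.

[10] T. Ando, Inequalities for $M$-matrices, Linear Multilinear Algebra 8 (1980) 291–316.

[11] X. Fu, Y. Liu, Some determinantal inequalities for Hadamard and Fan products of matrices, J. Inequal. Appl. 2016:262.

[12] Z. Bai, G. H. Golub, Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices, Ann. Numer. Math. 4 (1997) 29–38.

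[13] W. B. Johnson, H. König, B. Maurey, J. R. Retherford, Eigenvalues of $p$-summing and $\ell_p$-type operators in Banach spaces, J. Funct. Anal. 32 (1979) 353–380.

[14] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
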